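\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\SR}{\mathcal{S}_R}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Fisher-Geometric Basin Masses of SGD:\\ A Counterexample and a Short Proof of the Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent (SGD) is often said to prefer flat minima. The main theorem of Ahmed, Sarmah and Dutta gives this belief a Fisher-geometric form. It asserts that the SGD diffusion has a Gibbs density near each minimum, that a basin with Hessian $H$ and Fisher matrix $G$ has mass proportional to $(\det G/\det H)^{1/2}$, and that minima with small $\tr(G^{-1}H)$ are favored. We show that the theorem cannot be proved at its stated strength, except vacuously. For nonnegative per-example losses its hypotheses exclude every local minimum, and as a statement about the diffusion each of its three conclusions is false. What we prove instead is the corrected basin-mass formula, which Ahmed and Sarmah recently obtained by assuming that the stationary density is locally Gaussian and that the Gaussian part carries the mass of the basin. Our proof needs neither assumption. It consists of three applications of one divergence identity.
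\end{abstract}

\section{Introduction}

When a training loss has many minima of equal value, one would like to know which of them SGD selects. Flatness is the usual candidate, but the size of the Hessian changes under reparametrization \cite{dinh}. Ahmed, Sarmah and Dutta \cite{asd} therefore measure the Hessian against the Fisher Information Matrix (FIM). Their main result \cite[Theorem~1]{asd}, which we call the \emph{flatness theorem}, states that the diffusion approximation of SGD favors minima that are flat in this sense.

Two of the authors have since replaced that claim by a conditional one \cite[Theorem~2]{as}: the mass of a basin is the stationary density at its minimum times a Gaussian volume. Their derivation assumes that the true stationary density has the shape predicted by the linearized dynamics, and that the rest of the basin contributes negligibly. The formula is then a Gaussian integral, so the difficulty lies in those assumptions.

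This paper does not give a simpler proof of the flatness theorem at full strength, because that theorem is vacuous or false according to how it is read. We prove this, and we give a short, complete proof of the statement that replaces it.

\subsection*{Contributions}

\begin{itemize}
\item We prove the local Gaussian shape and the corrected basin-mass formula for the nonlinear diffusion with position-dependent noise (Theorem~\ref{thm:main}). The FIM need not vary slowly or commute with the Hessian.
\item We determine when the Gibbs form is asymptotically correct (Corollary~\ref{cor:gibbs}) and what Riemannian sharpness does control (Corollary~\ref{cor:sharp}).
\item We show that the original hypotheses cannot hold at a minimum of the cross-entropy loss (Lemma~\ref{lem:vacuous}).
\item We show that an arbitrarily small change of the noise, made away from all minima, sends asymptotically all the mass to any chosen minimum, including the sharpest (Theorem~\ref{thm:counter}). An explicit statistical model realizes this.
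\end{itemize}

\section{Related Work}

\subsection{SDE Analyses of SGD}

We use the stochastic differential equation (SDE) approximation of Li, Tai and E \cite{lte}. Mandt, Hoffman and Blei \cite{mandt} linearize it at a minimum and obtain a Gaussian law whose covariance solves a Lyapunov equation. For constant isotropic noise, Jastrz\k{e}bski et al.\ \cite{jas} compute basin masses from the Gibbs density. The closest work to ours is \cite{as}. It states the corrected formula, identifies the role of commutation and of the peak heights, and notes that trace and determinant need not order minima alike.

\subsection{Small-Noise Limits of Stationary Measures}

Gaussian limits of rescaled stationary measures are known, and we do not claim the phenomenon as new. Barrera and Jara \cite{bj} prove convergence in total variation for a globally attracting equilibrium. Arapostathis, Biswas and Borkar \cite{abb} prove local convergence of densities for a controlled diffusion.

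Our Lemma~\ref{lem:identity} is the integral identity of Huang, Ji, Liu and Yi \cite{hjly}, and its use with a Lyapunov function is their level set method; see also \cite{ly}. Characteristic functions are used to identify stationary limits of SGD in \cite{cmm}. Our passage from weak to pointwise convergence adapts the classical proof of the mean value property of harmonic functions. The determinant lower bound is the Ostrowski--Taussky inequality \cite{ot}. All of these steps are proved below.

\subsection{Implicit Bias under Position-Dependent Noise}

That the weights of attractors depend on the dynamics between them is a basic principle of Freidlin--Wentzell theory \cite{fw}. For SGD, effective potentials different from the loss appear in \cite{cs,bradley}, and Azizian et al.\ \cite{azizian} treat noise whose variance depends on the loss value. Our counterexample uses this mechanism, and its density is a case of the zero-current solution in \cite{bradley}. The vanishing of mini-batch noise at interpolating minima is also well known; see \cite{woj}.

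\section{Methodology}

\subsection{Problem Setup}

Let $\cL$ be the training loss on $\R^d$ and $G(\theta)$ the FIM. Write $\eps=\eta/B$ for the ratio of learning rate to batch size. The diffusion studied in \cite{asd} is the It\^o equation
\begin{equation}
d\theta=-\nabla\cL(\theta)\,dt+\sqrt{\eps}\,G(\theta)^{1/2}\,dW_t .
\label{eq:sde}
\end{equation}
At a local minimum $\theta^*$ put $H=\nabla^2\cL(\theta^*)$ and $G_*=G(\theta^*)$. The \emph{Riemannian sharpness} is $\SR(\theta^*)=\tr(G_*^{-1}H)$. Smooth means $C^\infty$, and $|E|$ is the volume of a set $E$.

\subsection{The Flatness Theorem}

The hypotheses of \cite[Theorem~1]{asd} are the following, together with slow variation of $G$ near the minima.
\begin{itemize}
\item[(A1)] $\nabla\cL$ is Lipschitz, and near each local minimum $G$ is positive definite with bounded condition number.
\item[(A2)] Every local minimum has zero loss. (This is how overparameterization enters.)
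\item[(A3)] At each local minimum the mini-batch gradient has covariance $\eps G_*$.
\item[(A4)] There is $\Delta>0$ such that the loss reaches $\Delta$ on every path joining two distinct local minima.
\end{itemize}
It has three conclusions.
\begin{itemize}
\item[(C1)] Near each minimum, \eqref{eq:sde} has stationary density proportional to $e^{-\cL/\eps}$.
\item[(C2)] Basin masses are proportional to $(\det G_*/\det H)^{1/2}$.
\item[(C3)] Minima with smaller $\SR$ are asymptotically favored.
\end{itemize}
Our counterexamples apply even if these are only asserted to leading order as $\eps\to0$.

\section{Theoretical Framework}

\subsection{Setup: The Stationary Equation}

The generator of \eqref{eq:sde} is $\cA F=-\nabla\cL\cdot\nabla F+\frac{\eps}{2}\tr(G\nabla^2F)$. The stationary Fokker--Planck equation is
\begin{equation}
\nabla\cdot J=0,\qquad
J_i=\rho\,\partial_i\cL+\frac{\eps}{2}\sum_j\partial_j(G_{ij}\rho).
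\label{eq:fp}
\end{equation}
Two standard facts \cite{bkrs} serve only to translate between \eqref{eq:sde} and \eqref{eq:fp}.
\begin{itemize}
\item[(F1)] Let $\cL$ and $G$ be smooth, with $G$ positive definite, on a connected open set. A stationary distribution that gives this set positive mass has a smooth positive density there, and the density solves \eqref{eq:fp}.
\item[(F2)] Let the coefficients of \eqref{eq:sde} be smooth and globally Lipschitz, with $G$ bounded and uniformly positive definite. A smooth probability density solving \eqref{eq:fp} on $\R^d$ then defines the unique stationary distribution.
\end{itemize}

\subsection{Lemma 1: A Divergence Identity}

\begin{lemma}[Integral Identity \cite{hjly}]
\label{lem:identity}
Let $D$ be a bounded domain with smooth boundary and outward unit normal $n$. Suppose that $\cL,G,\rho,F$ are smooth near $\overline D$, that $\rho$ solves \eqref{eq:fp} there, and that $F$ equals a constant $c$ on $\partial D$. Then
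\[
\int_D\rho\,\cA F=\frac{\eps}{2}\int_{\partial D}\rho\;n^\top G\nabla F .
\]
\end{lemma}

\begin{proof}
The product rule and $\nabla\cdot J=0$ give
$\rho\,\cA F=\nabla\cdot\bigl(\frac{\eps}{2}\rho\,G\nabla F-(F-c)J\bigr)$.
Apply the divergence theorem.
\end{proof}

\subsection{Theorem 1: The Local Density and the Mass of a Basin}

We need two assumptions, both local.

\begin{assumption}[Nondegenerate Basin]
\label{ass:basin}
The Hessian $H$ at the local minimum $\theta^*$ is positive definite. The basin $\cB\ni\theta^*$ is a bounded connected component of a set $\{\cL<c\}$, and $\overline\cB$ contains no other critical point.
\end{assumption}

\begin{assumption}[Local Stationarity]
\label{ass:stat}
On a neighborhood of $\overline\cB$, the functions $\cL$ and $G$ are smooth, $G$ is positive definite, and $\rho_\eps$ is a smooth positive solution of \eqref{eq:fp} for each small $\eps>0$. We write $\mu_\eps=\rho_\eps\,d\theta$.
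\end{assumption}

\begin{remark}
Conclusion (C2) already requires $\det H\neq0$, and then every $c$ slightly above $\cL(\theta^*)$ gives a basin. No boundary condition is imposed on $\rho_\eps$, and $\mu_\eps(\cB)$ may be exponentially small.
\end{remark}

\begin{theorem}[Corrected Density and Basin Mass]
\label{thm:main}
Under Assumptions~\ref{ass:basin} and~\ref{ass:stat}, let
\[
\Sigma=\int_0^\infty e^{-sH}G_*e^{-sH}\,ds .
\]
As $\eps\to0$, the density of $(\theta-\theta^*)/\sqrt\eps$ under $\mu_\eps(\,\cdot\mid\cB)$ converges pointwise and in $L^1$ to the density $\gamma$ of $\cN(0,\Sigma)$. Moreover,
\begin{equation}
\mu_\eps(\cB)=(1+o(1))\,\rho_\eps(\theta^*)\,(\pi\eps)^{d/2}\,R
\left(\frac{\det G_*}{\det H}\right)^{1/2},
\qquad
R=\left(\frac{\det(2H\Sigma)}{\det G_*}\right)^{1/2}.
\label{eq:mass}
\end{equation}
If $\kappa$ is the condition number of $G_*$, then $1\le R\le\kappa^{(d-1)/2}$. We have $R=1$ exactly when $H$ and $G_*$ commute.
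\end{theorem}

\begin{proof}
Take $\theta^*=0$. The density in question is
\[
q_\eps(z)=\eps^{d/2}\rho_\eps(\sqrt\eps z)/\mu_\eps(\cB)
\]
on $\cB/\sqrt\eps$, and zero elsewhere. Any fixed ball lies in $\cB/\sqrt\eps$ for small $\eps$. There $q_\eps$ solves \eqref{eq:fp} with noise level $1$, loss $\cL_\eps(z)=\cL(\sqrt\eps z)/\eps$ and matrix $G_\eps(z)=G(\sqrt\eps z)$. Call the corresponding generator $\cA_\eps$. On each fixed ball, $\nabla\cL_\eps(z)\to Hz$ and $G_\eps\to G_*$ uniformly, and the $G_\eps$ are uniformly Lipschitz.

\medskip
\textbf{Step 1: The loss gives tightness.}
Apply Lemma~\ref{lem:identity} in the original coordinates with $D=\cB$ and $F=\cL$. The boundary is smooth with $n=\nabla\cL/|\nabla\cL|$, so the boundary term is nonnegative. Hence
\[
\int_\cB|\nabla\cL|^2\,d\mu_\eps
\le\frac{\eps}{2}\int_\cB\tr(G\nabla^2\cL)\,d\mu_\eps
\le C\eps\,\mu_\eps(\cB).
\]
By Assumption~\ref{ass:basin} and compactness, $|\nabla\cL(\theta)|\ge m|\theta|$ on $\overline\cB$ for some $m>0$. Therefore $\int|z|^2q_\eps\le C/m^2$. The measures $q_\eps\,dz$ are tight, and each weak limit point $\nu$ as $\eps\to0$ has a finite second moment.

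\medskip
\textbf{Step 2: Plane waves identify the limit.}
For $F\in C_c^\infty(\R^d)$, Lemma~\ref{lem:identity} on a large ball gives $\int q_\eps\,\cA_\eps F=0$ for small $\eps$. In the limit,
\[
\int\Bigl(-Hz\cdot\nabla F+\tfrac12\tr(G_*\nabla^2F)\Bigr)\,d\nu=0 .
\]
Take $F=e^{i\xi\cdot z}\chi(z/r)$, where $\chi\in C_c^\infty$ equals $1$ near $0$, and let $r\to\infty$. The integrands are bounded by a constant times $1+|z|$. So the characteristic function $\hat\nu$, which is $C^1$, satisfies
\[
H\xi\cdot\nabla\hat\nu(\xi)=-\tfrac12\,\xi^\top G_*\xi\;\hat\nu(\xi).
\]
Integrating the derivative of $e^{-sH}G_*e^{-sH}$ over $s\ge0$ gives
\begin{equation}
H\Sigma+\Sigma H=G_* ,
\label{eq:lyap}
\end{equation}
so $\frac12\xi^\top G_*\xi=H\xi\cdot\Sigma\xi$. Thus $\hat\nu(\xi)e^{\xi^\top\Sigma\xi/2}$ is constant along each curve $s\mapsto e^{-sH}\xi$. These curves tend to $0$, where the value is $1$. Hence $\nu=\cN(0,\Sigma)$, and $q_\eps\,dz\to\gamma\,dz$ weakly.

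\medskip
\textbf{Step 3: Fisher balls give pointwise convergence.}
Fix $w\in\R^d$ and set
\[
F(z)=\tfrac12(z-w)^\top G_\eps(w)^{-1}(z-w),\qquad
E_t=\{F<t^2/2\},\qquad
v(t)=\int_{E_t}q_\eps .
\]
For small $t$ and $\eps$, with constants independent of both,
\[
\cA_\eps F=\tfrac d2+O(t)\ \text{ on }E_t,\qquad
\nabla F^\top G_\eps\nabla F=t^2(1+O(t))\ \text{ on }\partial E_t .
\]
The coarea formula gives $v'(t)=t\int_{\partial E_t}q_\eps/|\nabla F|$. Since $n=\nabla F/|\nabla F|$, Lemma~\ref{lem:identity} on $E_t$ reads
\[
(d+O(t))\,v(t)=(1+O(t))\,t\,v'(t),
\qquad\text{so}\qquad
\frac{d}{dt}\log\frac{v(t)}{t^d}=O(1).
\]
Now $|E_t|$ is proportional to $t^d$, and $v(t)/|E_t|\to q_\eps(w)$ as $t\to0$. Integrating from $0$ to $t$ yields
\[
q_\eps(w)=e^{O(t)}\,\frac{v(t)}{|E_t|}.
\]
Fix $t$ and let $\eps\to0$. Let $E_t^*$ be the ellipsoid defined with $G_*$ in place of $G_\eps(w)$. Whenever $t_1<t<t_2$, we eventually have $E_{t_1}^*\subset E_t\subset E_{t_2}^*$. So by Step~2, $v(t)/|E_t|$ tends to the mean of $\gamma$ over $E_t^*$. Letting $t\to0$ proves $q_\eps(w)\to\gamma(w)$. Convergence in $L^1$ follows by dominated convergence, since $\int|q_\eps-\gamma|=2\int(\gamma-q_\eps)_+$.

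\medskip
\textbf{Step 4: The mass formula.}
At $w=0$, Step~3 says
\begin{equation}
\mu_\eps(\cB)=(1+o(1))\,\rho_\eps(0)\,(2\pi\eps)^{d/2}(\det\Sigma)^{1/2},
\label{eq:mass0}
\end{equation}
which is \eqref{eq:mass}. It remains to bound $R$. By \eqref{eq:lyap}, $2H\Sigma=G_*+K$, where $K=H\Sigma-\Sigma H$ is skew-symmetric. The nonzero eigenvalues of $G_*^{-1/2}KG_*^{-1/2}$ form pairs $\pm i\omega_j$, so
\[
R^2=\prod_j(1+\omega_j^2)\ge1,
\]
with equality exactly when $K=0$. If $K=0$, then $H$ commutes with $G_*=2H\Sigma$. Conversely, if $H$ commutes with $G_*$, the integral defining $\Sigma$ shows that $K=0$. The same integral gives $2\Sigma\preceq\lambda_{\max}(G_*)H^{-1}$, and hence $R^2\le\lambda_{\max}(G_*)^d/\det G_*\le\kappa^{d-1}$.
\end{proof}

\subsection{Corollary 1: When the Gibbs Form Holds}

\begin{corollary}[Gibbs Criterion]
\label{cor:gibbs}
In the setting of Theorem~\ref{thm:main}, the total variation distance between $\mu_\eps(\,\cdot\mid\cB)$ and the law on $\cB$ with density proportional to $e^{-\cL/\eps}$ tends to zero if and only if $G_*=2I$.
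\end{corollary}

\begin{proof}
The function $e^{-\cL/\eps}$ solves \eqref{eq:fp} for the constant matrix $2I$. By Theorem~\ref{thm:main}, its rescaled law tends to $\cN(0,H^{-1})$ in total variation. So the distance tends to zero exactly when $\Sigma=H^{-1}$. By \eqref{eq:lyap} and the definition of $\Sigma$, this is equivalent to $G_*=2I$.
\end{proof}

\begin{remark}[Failure of (C1)]
\label{rem:c1}
Changing the temperature does not repair (C1). For $\cL=|\theta|^2/2$ on $\R^2$ and the constant matrix $G=\mathrm{diag}(1,2)$, the stationary law is $\cN(0,\eps G/2)$. Its density is not a function of $\cL$ on any neighborhood of the minimum.
\end{remark}

\subsection{Corollary 2: What Riemannian Sharpness Controls}

\begin{corollary}[Mass per Unit Peak Height]
\label{cor:sharp}
In the setting of Theorem~\ref{thm:main},
\[
\lim_{\eps\to0}\frac{\mu_\eps(\cB)}{(\pi\eps)^{d/2}\rho_\eps(\theta^*)}
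\ge\left(\frac{d}{\SR(\theta^*)}\right)^{d/2},
\]
with equality exactly when $H$ is a scalar multiple of $G_*$. If equality holds at two minima $\theta_1^*,\theta_2^*$ with basins $\cB_1,\cB_2$, then
\[
\frac{\mu_\eps(\cB_1)}{\mu_\eps(\cB_2)}
=(1+o(1))\,\frac{\rho_\eps(\theta_1^*)}{\rho_\eps(\theta_2^*)}
\left(\frac{\SR(\theta_2^*)}{\SR(\theta_1^*)}\right)^{d/2}.
\]
\end{corollary}

\begin{proof}
The limit is $R\prod_i\lambda_i^{-1/2}$, where the $\lambda_i$ are the eigenvalues of $G_*^{-1/2}HG_*^{-1/2}$. They are positive with sum $\SR$, so $R\ge1$ and the AM--GM inequality give the bound. Equality requires all $\lambda_i$ to agree, which means $H=\lambda G_*$. In that case $R=1$ as well. The last claim follows by division.
\end{proof}

\begin{remark}
Conclusion (C3) would not follow even from (C2). The spectrum $(1,9)$ has a larger sum than $(4,4)$ but a smaller product, so (C2) would give the sharper minimum more mass.
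\end{remark}

\section{Examination of the Original Hypotheses}

The hypotheses (A1)--(A4) can be read as conditions on mini-batch training with the cross-entropy loss, which is the setting of \cite{asd}. They can also be read as conditions on the coefficients of \eqref{eq:sde}, with (A3) specifying the noise term, which is how the proof in \cite{asd} uses them. We treat both readings.

\subsection{Lemma 2: The First Reading Is Vacuous}

\begin{lemma}[Interpolation Removes the Noise]
\label{lem:vacuous}
Let $\cL$ be the average of finitely many differentiable losses $\ell_i\ge0$, and let each mini-batch gradient be an average of some of the $\nabla\ell_i$. If \textup{(A1)--(A3)} hold, then $\cL$ has no local minimum.
\end{lemma}

\begin{proof}
At a local minimum, (A2) forces every $\ell_i$ to vanish. Each $\ell_i$ is then minimal, so every mini-batch gradient is zero. By (A3), $G_*=0$, which contradicts (A1).
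\end{proof}

On this reading, every assertion about local minima holds because there are none. We do not count this as a substantive proof of the flatness theorem.

\subsection{Theorem 2: The Second Reading Is False}

Remark~\ref{rem:c1} already refutes (C1). We now refute (C2) and (C3) in the case most favorable to them, where $G=2I$ near every minimum and (C1) holds exactly.

\begin{theorem}[Any Minimum Can Be Selected]
\label{thm:counter}
Let $\cL\ge0$ be smooth with Lipschitz gradient and satisfy \textup{(A2)} and \textup{(A4)}. Suppose that $\cL\to\infty$ at infinity and $\int e^{-\cL}<\infty$. Choose any local minimum $\theta^*$. There are smooth functions $g_\delta>0$, indexed by $\delta>0$, with the following properties.
\begin{enumerate}
\item[(i)] $g_\delta=2$ on $\{\cL<\Delta/3\}$. As $\delta\to0$, the function $g_\delta-2$ and each of its derivatives tend to zero uniformly.
\item[(ii)] For $G=g_\delta I$ and $0<\eps\le1$, equation \eqref{eq:sde} has a unique stationary distribution $\mu_\eps=\rho_\eps\,d\theta$. At every other local minimum its density equals $e^{-\delta/\eps}\rho_\eps(\theta^*)$.
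\item[(iii)] For fixed $\delta$ and each neighborhood $N$ of $\theta^*$, there are $b,C>0$ such that $\mu_\eps(\R^d\setminus N)\le Ce^{-b/\eps}$ for $0<\eps\le1$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1: Lower the noise on the wall of one well.}
Let $U$ be the component of $\{\cL<\Delta\}$ containing $\theta^*$. It is bounded. By (A4) it contains no other local minimum, and so no other zero of $\cL$. Take a smooth nondecreasing function $a$ equal to $0$ on $(-\infty,\Delta/3]$ and to $1$ on $[2\Delta/3,\infty)$. Define
\[
(V,\;g_\delta)=
\begin{cases}
\Bigl(\cL+\delta a(\cL),\ \dfrac{2}{1+\delta a'(\cL)}\Bigr)&\text{on }U,\\[2ex]
(\cL+\delta,\ 2)&\text{outside }U.
\end{cases}
\]
Since $\cL=\Delta$ on $\partial U$, the two formulas agree near $\partial U$. Thus $V$ and $g_\delta$ are smooth, and $g_\delta\nabla V=2\nabla\cL$. The function $g_\delta-2$ is supported in a fixed compact set, and (i) follows from its formula.

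\medskip
\textbf{Step 2: Solve the stationary equation.}
Put $\rho_\eps=Z^{-1}(2/g_\delta)e^{-V/\eps}$. This can be normalized because $V\ge\cL$ and $2/g_\delta$ is bounded. Then
\[
J=\rho_\eps\nabla\cL+\tfrac{\eps}{2}\nabla(g_\delta\rho_\eps)
=\rho_\eps\bigl(\nabla\cL-\tfrac12g_\delta\nabla V\bigr)=0 .
\]
By (F2), $\rho_\eps$ is the unique stationary density. We have $V(\theta^*)=0$, while $V=\delta$ at the other minima, and $g_\delta=2$ at all of them. This proves (ii).

\medskip
\textbf{Step 3: Concentration.}
The function $V$ vanishes only at $\theta^*$ and tends to infinity, so $V\ge2b$ outside $N$ for some $b>0$. There $e^{-V/\eps}\le e^{2b-2b/\eps}e^{-\cL}$. On the other hand, $2/g_\delta\ge1$ gives $Z\ge|\{V<b\}|\,e^{-b/\eps}$. Integrating the first bound and dividing by the second proves (iii).
\end{proof}

The pair $(\cL,g_\delta I)$ satisfies (A1)--(A4) on the second reading, and $G$ varies as slowly as we please. For two nondegenerate minima, (C2) predicts a positive finite limit for the mass ratio, which contradicts (iii). Choosing the sharper minimum as $\theta^*$ contradicts (C3).

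\subsection{A Statistical Model Realizing the Counterexample}

The matrix in Theorem~\ref{thm:counter} can be both a true FIM and a true gradient covariance. Take $d=1$ and $\cL=u^2/2$, where
\[
u(\theta)=\frac{\theta(\theta-1)}{2\sqrt{1+\theta^2}},\qquad
u'(\theta)=\frac{\theta(1+\theta^2)+(\theta-1)}{2(1+\theta^2)^{3/2}} .
\]
A double well of this form, with noisy targets, also appears in Nemenman's toy model \cite{nem}.

The numerator of $u'$ is increasing and has its only root in $(0,1)$. So the critical points of $\cL$ are the zeros $0$ and $1$ and one maximum between them. At infinity, $\cL\sim\theta^2/8$ and $\cL''\to1/4$. Theorem~\ref{thm:counter} therefore applies with $\theta^*=0$. Fix $\delta$ so small that $g_\delta>3/2$. Since $|u'|\le(1+\sqrt2)/2$, we have $g_\delta>u'^2$, and we may define
\[
\psi(\theta)=\int_0^\theta\sqrt{g_\delta-u'^2},\qquad
f=(u,\cos\psi,\sin\psi).
\]

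Consider the model $y\sim\cN(f(\theta),I_3)$, trained on the six points $\pm\sqrt3\,e_j$, $j=1,2,3$. These points have mean $0$ and covariance $I_3$. Hence:
\begin{itemize}
\item The Fisher information is $|f'|^2=g_\delta$.
\item The average negative log-likelihood is $|f|^2/2$ plus a constant, which is $\cL$ plus a constant.
\item The per-example gradient $f'\cdot(f-y)$ has variance $g_\delta$ at every $\theta$.
\end{itemize}
We subtract the constant to obtain (A2). This changes no gradient, and Lemma~\ref{lem:vacuous} shows that (A2) cannot be met with nonnegative per-example losses. Batches drawn with replacement have gradient variance $g_\delta/B$, the normalization that leads to \eqref{eq:sde}. To match the factor $\eta/B$ printed in (A3), multiply the data by $\sqrt\eta$; this leaves $G$ and $\cL$ unchanged.

Here $\cL''(0)=1/4$ and $\cL''(1)=1/8$, so $\SR(0)=2\,\SR(1)$. Conclusion (C2) gives the flatter minimum at $1$ a mass $\sqrt2$ times that of the minimum at $0$. By Theorems~\ref{thm:main} and~\ref{thm:counter}, the true ratio for \eqref{eq:sde} is
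\[
(1+o(1))\,\sqrt2\,e^{-\delta/\eps}\longrightarrow0 .
\]

\section{Results and Discussion}

\subsection{Where the Original Argument Fails}

Step~3 of the proof in \cite{asd} asserts that $\rho=e^{-\cL/\eps}$ has zero current. For constant $G$, however, $J=\rho\,(I-G/2)\nabla\cL$. Step~4 absorbs $(\det G_*)^{-1/2}$ into a proportionality constant, although this factor depends on the minimum. It then uses AM--GM to order the masses, although that inequality only bounds each mass from below.

The weight in (C2) is what Laplace's method gives for the measure $e^{-\cL/\eps}\sqrt{\det G}\,d\theta$. Such Jeffreys-weighted measures arise for natural-gradient dynamics \cite{smith}, whose drift differs from that of \eqref{eq:sde}.

\subsection{Comparison with the Conditional Theorem}

Theorem~\ref{thm:main} never uses that $G$ is a Fisher matrix, so it applies to any smooth positive definite noise covariance. Equation~\eqref{eq:mass0} is then formula (13) of \cite{as}, and the commuting case of \eqref{eq:mass} gives their formula (14). Steps~1--3 prove the two properties assumed there. Pointwise convergence is the local Gaussian shape, and convergence in $L^1$ says that the Gaussian part carries the mass of the basin.

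Starting from a smooth positive solution of \eqref{eq:fp}, the argument uses only calculus, linear algebra and basic weak convergence. It needs no large deviations, Harnack inequality or global stability hypothesis.

\section{Conclusion}

The flatness theorem of \cite{asd} is vacuous for cross-entropy training and false for the diffusion it analyzes. Its corrected form follows from one identity, applied to the loss, to plane waves and to the Fisher quadratic form. The Hessian and the FIM at a minimum determine, to leading order, the mass of its basin per unit peak height. They do not determine the peak height, which depends exponentially on the noise away from the minima.

\textbf{Limitations.} Our results concern the diffusion \eqref{eq:sde}, and we prove nothing about the stationary law of discrete SGD. Theorem~\ref{thm:main} is a limit in fixed dimension, with no rate. It requires smooth coefficients and nonsingular $H$ and $G_*$, so it does not cover manifolds of minima. We have not examined the PAC-Bayes bound or the experiments of \cite{asd}.

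\end{document}
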